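# A short proof of a duality theorem in the design of beams

Claude

*Autonomous unpublished manuscript*

**Mathematics Subject Classification.** 49Q10, 74K10, 34B27.

**Keywords.** optimal design, duality, extremal controls, comparison principle.

### Abstract

Sprekels and Tiba proved that, for a simply supported beam under a nonzero downward load and a bound on the deflection, extremality of the load implies extremality of the thickness. They proved the converse when the lower bound on the thickness is zero. We obtain both implications at once from one integral formula, in which load and thickness appear only through a quotient. We also give a short proof of their theorem that a clamped beam under a downward load never deflects upward.

## 1 Introduction

The deflection $y$ of a beam of thickness $u\ge 0$ under a load $f$ satisfies

$$(bu^3y'')''=f\quad\text{in } ]0,1[, \tag{1.1}$$

where $b>0$ is a constant. We write $g=bu^3y''$ for the bending moment. The beam is *simply supported* if

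$$y(0)=y(1)=0,\qquad g(0)=g(1)=0, \tag{1.2}$$

and *clamped* if

$$y(0)=y(1)=0,\qquad y'(0)=y'(1)=0. \tag{1.3}$$

Fix $r>0$ and $0\le a\le M\le\infty$. Sprekels and Tiba [5] associate two problems with (1.1), (1.2). In the first, the load $f\le0$ is given and the weight is minimized:

$$\text{Min}\int_0^1u\,dx,\qquad a\le u\le M,\quad y\ge -r. \tag{P}$$

In the second, a thickness $\bar u$ is given and the load varies:

$$\text{Min}\int_0^1f\,dx,\qquad f\le 0,\quad y\ge -r. \tag{D}$$

Their main result, the duality theorem [5, Theorem 2.3], relates the extremal controls of (P) and (D). The only earlier proof known to us is theirs, and it treats the two implications separately. For each, one argument by contradiction produces a point where $y=-r$, and a second compares two states by the maximum principle. That comparison concerns thicknesses in one implication and loads in the other.

Our observation is that the state is the integral of a strictly positive kernel against the quotient $f(t)/u(s)^3$. Thinning the beam and adding downward load are therefore the same operation: both lower this quotient. One argument then replaces the four. It needs no contact point and no differential equation for a difference of states.

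The ingredients are not new. The two rescalings that end the proof are taken from [5], and the Green kernel is classical; see Gantmacher and Krein [1]. The reduction to second order equations, with $u^{-3}$ as the control, is used in [6]. Kawohl and Lang [2] study the related question of whether the admissible thicknesses form a convex set.

Section 2 proves the duality theorem. Section 3 proves the only other theorem of [5], the sign property of the clamped beam. Neither proof relies on a result from the references.

## 2 The Simply Supported Beam

Let $u\in L^\infty(0,1)$, $u\ge0$, and $f\in L^1(0,1)$. A *state* of the pair $(u,f)$ is a function $y\in W^{2,1}(0,1)$ such that $g=bu^3y''\in W^{2,1}(0,1)$, $g''=f$, and (1.2) holds. This includes the setting $f,\,u^{-3}\in L^2(0,1)$ of [5]. Relations between controls are understood almost everywhere.

**Definition 2.1** ([5]). A control for (P) or (D) is *admissible* if it has a state and the constraints of that problem hold. An admissible control is *extremal* if no other admissible control is less than or equal to it.

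**Theorem 2.2** ([5, Theorem 2.3]). *Let $f\le0$, $f\not\equiv0$, and $a\le\bar u\le M$.*

*(a) If $f$ is extremal for (D), then $\bar u$ is extremal for (P).*

*(b) If $a=0$ and $\bar u$ is extremal for (P), then $f$ is extremal for (D).*

**Proof.** The kernel $G(x,s)=\min(x,s)\,(1-\max(x,s))$ is positive in $]0,1[^2$. Integration by parts gives $v(x)=-\int_0^1G(x,s)v''(s)\,ds$ for every $v\in W^{2,1}(0,1)$ vanishing at $0$ and $1$. Consider any pair $(u,f)$ that has a state $y$, with $f\le0$, $f\not\equiv0$. Taking $v=g$ shows that $g>0$ in $]0,1[$, so $u>0$ a.e. Taking $v=y$ then gives

$$y(x)=\frac1b\int_0^1\!\!\int_0^1G(x,s)\,G(s,t)\,\frac{f(t)}{u(s)^3}\,dt\,ds. \tag{2.1}$$

In both (a) and (b), the pair $(\bar u,f)$ has a state $\bar y\ge-r$, so both controls are admissible. We show that if either is not extremal, then $f$ is not extremal and, when $a=0$, neither is $\bar u$. This proves both assertions.

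Replace a nonextremal control by a smaller admissible one, keep the other, and let $\tilde y\ge-r$ be the new state. The quotient in (2.1) increases nowhere and decreases on a set of positive area. Hence

$$\bar y>\tilde y\ge-r\quad\text{in } ]0,1[.$$

Since $\bar y$ is continuous on $[0,1]$ and vanishes at the ends, $\lambda\bar y\ge-r$ for some $\lambda>1$. By (1.1), $\lambda\bar y$ is the state of both pairs

$$(\bar u,\ \lambda f)\qquad\text{and}\qquad(\lambda^{-1/3}\bar u,\ f).$$

The first shows that $f$ is not extremal. If $a=0$, the second shows that $\bar u$ is not extremal. $\square$

**Remarks.** 1) Assertion (b) also holds for $a>0$, provided that $\bar u\not\equiv a$. In the last step, use the thickness $\max(a,\lambda^{-1/3}\bar u)$. It lies between $a$ and $\bar u$ and differs from $\bar u$. It has a state because $a>0$, and (2.1) shows that this state is at least $\lambda\bar y\geq -r$. The proviso is necessary: $\bar u\equiv a$ is extremal whenever it is admissible, whereas half of a nonzero admissible load is never extremal.

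2) The only new controls constructed in the proof of Theorem 2.2 are positive multiples of the given ones. The proof therefore applies unchanged under any stronger regularity requirement that such multiples preserve, for example $f,\,u^{-3}\in L^2(0,1)$ or $y\in C^2[0,1]$.

## 3 The Clamped Beam

Under (1.3) the moment has no prescribed boundary values, and (2.1) is not available. The proof of the next theorem in [5] distinguishes cases according to the zeros of $g$ and uses Hopf's lemma. We only need to look at a maximum point of $y$.

**Theorem 3.1** ([5, Theorem 3.1]). *Let $u>0$ a.e., and let $y\in W^{2,1}(0,1)$ satisfy (1.1) and (1.3), with $g=bu^3y''\in W^{2,1}(0,1)$. If $f\le0$, then $y\le0$ in $[0,1]$.*

**Proof.** Suppose that $y$ has a positive maximum, attained at $x\in\,]0,1[$. By (1.3) and Taylor's formula at each end,

$$0<y(x)=\int_0^x(x-s)\,y''(s)\,ds=\int_x^1(s-x)\,y''(s)\,ds .$$

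Thus $g$, which has the sign of $y''$ a.e., is positive at some point on each side of $x$. Since $g''=f\le0$, the function $g$ is concave, and so it is positive between these two points. Then $y$ is strictly convex near its maximum point $x$, which is impossible. $\square$

**Remarks.** 1) The hypotheses in [5] are $u\geq0$ and $f,\,u^{-3}\in L^2(0,1)$, with $y\in W_0^{2,2}(0,1)$ and $g\in W^{2,2}(0,1)$. They imply those above.

2) Results of this kind are classically proved by following sign changes through successive derivatives; see [1] and, for an account with other boundary conditions, Vladimirov [7, §2]. Korman [3] counts inflection points. Laurençot and Walker [4] treat more general operators by repeated use of the strong maximum principle. The proof above is a shortcut in the classical sign count, which omits the step through $y'$ and the counting itself. The gain over that method is modest; the main gain is over the case analysis in [5].
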